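# A Short Proof of the Quadratic Approximation of Kernel Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandit, Wang and Zhu proved that an inner-product kernel matrix built from $n=O(d^2)$ samples in $\mathbb R^d$ is within $O(d^{-1/12})$ of an explicit quadratic kernel matrix in operator norm, with probability $1-O(d^{-1/2})$. We give a short, elementary proof of this theorem with the same rate and probability. Deleting one sample yields an inequality that bounds a sixth trace moment by its own $2/3$ power. This replaces the case analysis of the original proof, as well as the decoupling and matrix concentration inequalities used in later work. The remaining scalar estimate follows by counting degrees in a generating function. The proof needs only three matching Gaussian moments instead of eight, and we show that two are not enough.

## 1 Introduction

The high-dimensional analysis of kernel ridge regression usually starts by replacing the kernel matrix $K_{ij}=f(\langle x_i,x_j\rangle/d)$ with a simpler one. For $n\asymp d$, El Karoui (2010) showed that an affine kernel plus a multiple of the identity will do. For $n\asymp d^2$, Pandit, Wang and Zhu (2025) showed that a quadratic kernel with corrected coefficients plays this role, for data with a general covariance. Their results on the limiting spectrum and on training and test errors all rest on this approximation theorem.

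The difficulty lies in the cubic and quartic terms of the Taylor expansion of $f$. The corresponding matrices have dependent entries, and their Frobenius norms do not tend to zero. Existing proofs either enumerate the index patterns in a trace expansion, or decouple the matrix and apply a matrix concentration theorem. This suggests a question:

> *Does the quadratic approximation follow from elementary linear algebra and scalar inequalities, with no enumeration?*

We show that it does.

### 1.1 Main contributions

- We reprove the approximation theorem at full strength (Theorem 1). The covariance need not be diagonal, and the samples need not be identically distributed. Beyond textbook facts, we use only Whittle's moment inequality for scalar linear and quadratic forms.
- The same proof works under weaker hypotheses. It uses three matching Gaussian moments instead of eight, and 24 bounded moments instead of 90. The condition on the third moment cannot be removed (Proposition 2).

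### 1.2 Related work

**The trace method.** Following El Karoui (2010), Pandit et al. (2025) split the error into two Hermite matrices, a Taylor remainder and a diagonal part. They expand a sixth trace moment for the cubic matrix and a fourth for the quartic one. This leads to eight cases, which they treat with six Wick identities. We keep their decomposition and their choice of the sixth power.

**Decoupling.** The closest later work is by Kaushik, Romberg and Muthukumar (2025). They combine decoupling for U-statistics with the non-commutative Khintchine inequality. This bounds the expected norm of a kernel matrix on i.i.d. samples in terms of the correlation matrix $\big(\mathbb E_x[k(x_i,x)k(x,x_j)]\big)_{i,j}$, a conditional mean and expected maxima. For Gaussian data they improve the rate of Pandit et al. and treat other polynomial regimes, neither of which we attempt. Mao and Muthukumar (2026) adapt their argument to geometric graphs, and Mei, Misiakiewicz and Montanari (2022) used decoupling for kernel matrices earlier. The idea of reducing the problem to the correlation matrix, whose entries also appear in Pandit et al., comes from this literature.

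**Classical ingredients.** Deleting a row and a column is standard in resolvent analysis; see Cheng and Singer (2013) for kernel matrices. Bounding a moment by a fractional power of itself is the classical route to the inequality of Rosenthal (1970). Boedihardjo (2015) treats trace moments of sums of independent positive semidefinite matrices one summand at a time. The generating function in Lemma 5 is the usual one behind diagram formulas for Appell polynomials (Giraitis and Surgailis, 1986).

### 1.3 Technical novelties

| Paper | Data | Treatment of the Hermite matrices |
|---|---|---|
| Pandit et al. (2025) | Eight matching moments | Two trace expansions, eight cases, Wick's formula |
| Kaushik et al. (2025) | Gaussian (they note that moment matching suffices) | Decoupling, non-commutative Khintchine inequality, bounds on maxima |
| **This paper** | Three matching moments | One leave-one-out identity, one degree count |

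The first simplification is to leave the trace unexpanded. We write $\operatorname{Tr}M^6=\sum_j\|M^3e_j\|^2$ and observe that $M^3e_j$ is controlled by $\|Me_j\|^3$ and one vector that is *linear* in the $j$-th column. Averaging over the $j$-th sample then produces the correlation matrix directly. No independent copy, centering or truncation is needed.

The second is to leave the correlations uncomputed. In the exponent of their generating function, each coefficient of degree $r$ has size $O(d^{-3r/4})$, and exponentiation preserves this property. This handles the cubic and quartic terms together. It also explains why only the third moment needs a condition beyond the mean and variance.

### 1.4 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathsf F}$ for the Frobenius norm, and $\|u\|_4$ for the $\ell^4$ norm of a vector with coordinates $u(\ell)$. For a random variable, $\|\xi\|_{L^q}=(\mathbb E|\xi|^q)^{1/q}$. The symbol $\mathbb E_j$ denotes expectation over the $j$-th sample alone, and $A^{\odot2}$ is the entrywise square of $A$. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $f$ and on $C_1,C_2,C_3$ below.

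### 1.5 Organization of the paper

Section 2 states the results and Section 3 concludes. Appendix A contains three lemmas. Appendix B proves Theorem 1, and Appendix C proves Proposition 2.

## 2 Main results

### 2.1 Quadratic approximation of the kernel matrix

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, and let $K_{ij}=f(\langle x_i,x_j\rangle/d)$ for a fixed function $f$.

**Assumption 1.** $n\le C_1d^2$.

**Assumption 2.** $x_i=\Sigma^{1/2}z_i$ with $\Sigma$ positive semidefinite. The $nd$ variables $z_i(\ell)$ are independent and satisfy
$$\mathbb E z_i(\ell)=\mathbb E z_i(\ell)^3=0,\qquad \mathbb E z_i(\ell)^2=1,\qquad \|z_i(\ell)\|_{L^{24}}\le C_2 .$$

**Assumption 3.** $\|\Sigma\|\le C_3$, and $\tau_d:=\operatorname{Tr}\Sigma/d$ converges to some $\tau>0$.

**Assumption 4.** $f$ is $C^5$ near $0$ and $C^2$ near $\tau$.

Assumptions 1, 3 and 4 are those of Pandit et al., and Assumption 2 is implied by theirs.

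Fix $\delta\in(0,1]$ such that $f$ is $C^5$ on $[-\delta,\delta]$ and $C^2$ on $[\tau-2\delta,\tau+2\delta]$. As in the original proof (their Appendix B.1), $d$ is taken large enough that $|\tau_d-\tau|\le\delta$. The finitely many other values of $d$ can be covered by enlarging the constant $c$ below.

Put $\nu=\operatorname{Tr}(\Sigma^2)/d^2\le C_3^2/d$. The approximating matrix of Pandit et al. is
$$K^{(2)}=a_0\mathbf 1\mathbf 1^\top+a_1XX^\top+a_2(XX^\top)^{\odot2}+aI_n,$$
where
$$a_0=f(0)-\frac{f^{(4)}(0)\nu^2}{8},\qquad a_1=\frac1d\Big(f'(0)+\frac{f^{(3)}(0)\nu}{2}\Big),\qquad a_2=\frac1{d^2}\Big(\frac{f''(0)}2+\frac{f^{(4)}(0)\nu}{4}\Big),$$
$$a=f(\tau_d)-f(0)-f'(0)\tau_d-\tfrac12f''(0)\tau_d^2 .$$

**Theorem 1 (Quadratic kernel approximation).** *Suppose Assumptions 1–4 hold. For some $c,C>0$ depending only on $f,C_1,C_2,C_3$,*
$$\mathbb P\Big(\|K-K^{(2)}\|\le Cd^{-1/12}\Big)\ge1-cd^{-1/2}.$$

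### 2.2 The role of the third moment

Pandit et al. list the relaxation of moment matching as a direction for future work. Theorem 1 removes the matching conditions on moments four through eight. The condition on the third moment has to stay, even for bounded data.

**Proposition 2 (Skewed data).** *Let $\Sigma=I_d$, $n=d^2$ and $f(x)=x^3$. Let the $z_i(\ell)$ be i.i.d. copies of a fixed bounded variable with mean $0$, variance $1$ and third moment $\kappa\ne0$. Then $\mathbb P(\|K-K^{(2)}\|\ge\kappa^2/2)\to1$ as $d\to\infty$.*

## 3 Conclusion

The quadratic approximation depends on two scalar facts about the Hermite matrices: their entries are $O(d^{-3/2})$, and the conditional correlations of adjacent entries are $O(d^{-9/2})$. Deleting one sample turns these facts into an operator norm bound. We have not revisited the spectral and regression results of Pandit et al., whose proofs use moment matching in further places.

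## Appendix A. Auxiliary lemmas

### A.1 Linear and quadratic forms

The following is a special case of Theorem 2 of Whittle (1960).

**Lemma 3 (Whittle).** *Let $z\in\mathbb R^d$ have independent entries with mean $0$, variance $1$ and $L^{24}$ norm at most $C_2$. For deterministic $u\in\mathbb R^d$ and $B\in\mathbb R^{d\times d}$,*
$$\|\langle u,z\rangle\|_{L^{24}}\lesssim\|u\|,\qquad \|z^\top Bz-\operatorname{Tr}B\|_{L^{12}}\lesssim\|B\|_{\mathsf F}.$$

Apply the first bound conditionally on $z_k$, and use $\mathbb E\|z_k\|^{24}\lesssim d^{12}$ and $\|B\|_{\mathsf F}\le\sqrt d\,\|B\|$. For $i\neq k$ this gives
$$\|z_i^\top Bz_k\|_{L^{24}}\lesssim\sqrt d\,\|B\|,\qquad \|z_i^\top Bz_i-\operatorname{Tr}B\|_{L^{12}}\lesssim\sqrt d\,\|B\|.\tag{1}$$

### A.2 A leave-one-out inequality

**Lemma 4.** *Let $z_1,\dots,z_n$ be independent. Let $M$ be a real symmetric $n\times n$ matrix with zero diagonal, whose entry $M_{ij}$ is a function of $(z_i,z_j)$. Suppose that, whenever the indices are distinct,*
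$$\|M_{ij}\|_{L^6}\le\sigma,\qquad \big\|\mathbb E_j[M_{ij}M_{kj}]\big\|_{L^3}\le\gamma .$$
*Then $\mathbb E\operatorname{Tr}M^6\le(6b)^3$, where $b=n^{4/3}\sigma^2+n^2\gamma$.*

**Proof.** Let $S=\mathbb E\operatorname{Tr}M^6=\sum_j\mathbb E\|M^3e_j\|^2$. This is finite because the entries are in $L^6$.

*Step 1: Deleting a sample.* Fix $j$. Let $v=Me_j$, and let $N$ be $M$ with its $j$-th row and column set to zero. Then $N$ does not depend on $z_j$, and $\operatorname{Tr}N^6\le\operatorname{Tr}M^6$ by interlacing. Since $M=N+ve_j^\top+e_jv^\top$ with $Ne_j=0$ and $v\perp e_j$,
$$M^2e_j=Nv+\|v\|^2e_j,\qquad M^3e_j=N^2v+(v^\top Nv)\,e_j+\|v\|^2v .$$
Two applications of Cauchy–Schwarz give $(v^\top Nv)^2\le\|v\|^2\,v^\top N^2v\le\|v\|^3\|N^2v\|$. Hence $\|M^3e_j\|\le\frac32\big(\|N^2v\|+\|v\|^3\big)$, and
$$\|M^3e_j\|^2\le5\|N^2v\|^2+5\|v\|^6.\tag{2}$$

*Step 2: Averaging over it.* Let $G=\mathbb E_j[vv^\top]$, so that $\|G_{ii}\|_{L^3}\le\sigma^2$ and $\|G_{ik}\|_{L^3}\le\gamma$ for $i\ne k$. Jensen's inequality in the spectral decomposition of $N$ gives $((N^4)_{ii})^{3/2}\le(N^6)_{ii}$. Comparing the $\ell^8$ and $\ell^6$ norms of the eigenvalues gives $\|N^4\|_{\mathsf F}\le(\operatorname{Tr}N^6)^{2/3}$. By Hölder on the diagonal and Cauchy–Schwarz off it,
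$$\mathbb E_j\|N^2v\|^2=\sum_{i,k}(N^4)_{ik}G_{ik}\le(\operatorname{Tr}N^6)^{2/3}\Big[\Big(\sum_iG_{ii}^3\Big)^{1/3}+\Big(\sum_{i\ne k}G_{ik}^2\Big)^{1/2}\Big].$$
By Minkowski's inequality, the bracket has $L^3$ norm at most $n^{1/3}\sigma^2+n\gamma=b/n$. Hölder's inequality now gives $\mathbb E\|N^2v\|^2\le S^{2/3}b/n$. Also $\mathbb E\|v\|^6\le n^3\sigma^6\le b^3/n$.

Taking expectations in (2) and summing over $j$, we obtain
$$S\le5bS^{2/3}+5b^3 .$$
If $S>(6b)^3$, the right side is less than $(\frac56+\frac5{216})S<S$, a contradiction. ∎

### A.3 Correlations of Hermite polynomials

Define the Hermite polynomials of variance $\nu$ by $e^{sy-\nu s^2/2}=\sum_mH_m(y)s^m/m!$. In particular,
$$H_3(y)=y^3-3\nu y,\qquad H_4(y)=y^4-6\nu y^2+3\nu^2 .$$

**Lemma 5.** *Let $z$ be one of the vectors $z_j$ in Assumption 2. For deterministic $u,w\in\mathbb R^d$, set*
$$\eta=\eta(u,w)=\big|\|u\|^2-\nu\big|+\big|\|w\|^2-\nu\big|+|\langle u,w\rangle|+\|u\|_4^2+\|w\|_4^2 .$$
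*Then $\big|\mathbb E[H_m(\langle u,z\rangle)H_m(\langle w,z\rangle)]\big|\lesssim\eta^m$ for $m\in\{3,4\}$.*

**Proof.** We use formal power series in $s,t$ and discard all terms of total degree above $8$, so only the first eight moments of $z$ enter. The expectation in question is $(m!)^2$ times the coefficient of $s^mt^m$ in $\mathbb E\,e^{\langle su+tw,z\rangle-\nu(s^2+t^2)/2}$.

Let $\kappa_{r,\ell}$ be the $r$-th cumulant of $z(\ell)$. Then $\kappa_{1,\ell}=\kappa_{3,\ell}=0$, $\kappa_{2,\ell}=1$, and $|\kappa_{r,\ell}|\lesssim1$ for $r\le8$. By independence, the series equals $e^Q$, where
$$Q=\frac{\|u\|^2-\nu}2s^2+\langle u,w\rangle st+\frac{\|w\|^2-\nu}2t^2+\sum_{r=4}^8\sum_{\ell=1}^d\frac{\kappa_{r,\ell}}{r!}\big(su(\ell)+tw(\ell)\big)^r .$$
Every monomial of degree $r$ in $Q$ has coefficient $O(\eta^{r/2})$. For $r=2$ this follows from the definition of $\eta$. For $r\ge4$ it follows from
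$$\sum_\ell\big(|u(\ell)|+|w(\ell)|\big)^r\le\big(\|u\|_4+\|w\|_4\big)^r\le(2\eta)^{r/2}.$$
This property is preserved under sums and products, so it also holds for $e^Q=\sum_{k=0}^4Q^k/k!$. Take $r=2m$. ∎

## Appendix B. Proof of Theorem 1

We bound the error by a single random variable $Z$ with $\mathbb EZ\lesssim1/d$, and then apply Markov's inequality once.

### B.1 Taylor expansion

Let $y_{ij}=\langle x_i,x_j\rangle/d$ and $p(y)=a_0+a_1dy+a_2d^2y^2$, so that $K^{(2)}_{ij}=p(y_{ij})+a\mathbf 1\{i=j\}$. Let $T_k$ be the Taylor polynomial of $f$ at $0$ of degree $k$. Comparing coefficients shows that
$$T_4-p=\frac{f^{(3)}(0)}6H_3+\frac{f^{(4)}(0)}{24}H_4 .$$
Therefore
$$K-K^{(2)}=\frac{f^{(3)}(0)}6M_3+\frac{f^{(4)}(0)}{24}M_4+R+D.\tag{3}$$
Here $D$ is the diagonal part of $K-K^{(2)}$. The matrices $M_m$ and $R$ have zero diagonal, and their off-diagonal entries are $H_m(y_{ij})$ and $(f-T_4)(y_{ij})$ respectively. Define
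$$Z=\operatorname{Tr}M_3^6+\operatorname{Tr}M_4^6+\sum_{i\ne j}y_{ij}^{10}+\sum_i(y_{ii}-\tau_d)^6 .$$
By (1) with $B=\Sigma/d$,
$$\|y_{ij}\|_{L^{24}}\lesssim d^{-1/2}\quad(i\ne j),\qquad\|y_{ii}-\tau_d\|_{L^{12}}\lesssim d^{-1/2}.\tag{4}$$
So the last two sums in $Z$ have total expectation $O(n^2d^{-5}+nd^{-3})=O(1/d)$.

### B.2 Controlling the Hermite terms

We apply Lemma 4 to $M_m$ for $m\in\{3,4\}$. Since $|H_m(y)|\lesssim(|y|+\sqrt\nu)^m$ and $6m\le24$, the bound (4) lets us take $\sigma\lesssim d^{-m/2}\le d^{-3/2}$.

To find $\gamma$, write $y_{ij}=\langle w_i,z_j\rangle$ with $w_i=\Sigma z_i/d$. We claim that
$$\|\eta(w_i,w_k)\|_{L^{12}}\lesssim d^{-3/2}\qquad(i\ne k).$$
For the first three terms of $\eta$, this is (1) with $B=\Sigma^2/d^2$, whose trace is $\nu$. For the last two, Lemma 3 gives $\|w_i(\ell)\|_{L^{24}}\lesssim1/d$, and hence
$$\big\|\,\|w_i\|_4^2\,\big\|_{L^{12}}=\Big\|\sum_\ell w_i(\ell)^4\Big\|_{L^6}^{1/2}\lesssim(d\cdot d^{-4})^{1/2}=d^{-3/2}.$$
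For distinct $i,j,k$, Lemma 5 gives $|\mathbb E_j[H_m(y_{ij})H_m(y_{kj})]|\lesssim\eta(w_i,w_k)^m$. Since $3m\le12$, we may take $\gamma\lesssim d^{-3m/2}\le d^{-9/2}$. Lemma 4 then yields
$$\mathbb E\operatorname{Tr}M_m^6\lesssim\big(n^{4/3}d^{-3}+n^2d^{-9/2}\big)^3\lesssim\big(d^{-1/3}+d^{-1/2}\big)^3\lesssim1/d .$$
Together with Section B.1, this proves $\mathbb EZ\lesssim1/d$.

### B.3 Controlling the remainder and the diagonal

Suppose that $Z\le\delta^{10}$. Then $|y_{ij}|\le\delta$ for all $i\ne j$, and Taylor's theorem gives
$$\|R\|\le\|R\|_{\mathsf F}\lesssim\Big(\sum_{i\ne j}y_{ij}^{10}\Big)^{1/2}\le Z^{1/2}\le Z^{1/6}.$$
Also $|y_{ii}-\tau_d|\le Z^{1/6}\le\delta$. Thus $y_{ii}$ and $\tau_d$ both lie in $[\tau-2\delta,\tau+2\delta]$, where $f-T_2$ is Lipschitz. Since $a=(f-T_2)(\tau_d)$,
$$D_{ii}=(f-T_2)(y_{ii})-(f-T_2)(\tau_d)+(T_2-p)(y_{ii}).$$
The coefficients of $T_2-p$ are $O(1/d)$, so $\|D\|\lesssim Z^{1/6}+1/d$.

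### B.4 Combining the bounds

We have $\|M_m\|\le Z^{1/6}$. Hence (3) and Section B.3 show that
$$\|K-K^{(2)}\|\lesssim Z^{1/6}+1/d\qquad\text{whenever }Z\le\delta^{10}.$$
By Markov's inequality, $Z\le d^{-1/2}$ with probability at least $1-cd^{-1/2}$, and we may take $c\ge\delta^{-10}$. If $d^{-1/2}>\delta^{10}$, then $1-cd^{-1/2}<0$ and there is nothing to prove. Otherwise, $\|K-K^{(2)}\|\lesssim d^{-1/12}$ on the event $\{Z\le d^{-1/2}\}$. ∎

## Appendix C. Proof of Proposition 2

In this example (3) reads $K-K^{(2)}=M_3+D$, with $D_{ii}=y_{ii}^3-3y_{ii}/d-1$. The bounds (4) do not use the third moment. They give $\mathbb E\sum_i(y_{ii}-1)^6\lesssim1/d$, so $\|D\|\to0$ in probability.

For $i\ne j$,
$$\mathbb E_jH_3(y_{ij})=\kappa d^{-3}\sum_\ell z_i(\ell)^3,$$
which has mean $\kappa^2d^{-2}$ and variance $O(d^{-5})$. Thus $U=\mathbf 1^\top M_3\mathbf 1/n$ has mean $(n-1)\kappa^2d^{-2}$, which tends to $\kappa^2$.

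Two off-diagonal entries of $M_3$ are independent if they share no index. Their covariance is $O(d^{-5})$ if they share one index, by the variance bound above. It is $O(d^{-3})$ if they share both, by (4). Hence
$$\operatorname{Var}U\lesssim n^{-2}\big(n^3d^{-5}+n^2d^{-3}\big)\to0 .$$
So $U\to\kappa^2$ in probability, and the claim follows from $\|K-K^{(2)}\|\ge U-\|D\|$. ∎
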